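\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\title[Global controllability by the outflow velocity]{Global exact controllability of the 1d compressible Navier--Stokes system in uniform time by one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonlinear isentropic compressible Navier--Stokes equations in $(0,L)$, with constant viscosity $\nu$, pressure $p(\rho)=a\rho^\gamma$ ($\gamma\ge1$), and a fixed inflow state $(Q_0,V_0)$ at $x=0$. The initial state is any vacuum-free $H^1$ state compatible with the boundary conditions; it is not assumed to be small. We prove that one scalar control, a positive outflow velocity at $x=L$, drives every such state exactly to the uniform flow $(Q_0,V_0)$ in a time that does not depend on the state. The infimum of these times equals the transport time $L/V_0$ if and only if $p(Q_0)L\le\nu V_0$.

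If gas may also enter at $x=L$, with a controlled density, then for all values of the parameters the uniform flow is reachable from every such state at time $T$ if and only if $T>L/V_0$. Moreover, for each $T>0$ there is a steady flow which is reached from every such state at time $T$ by the outflow velocity alone.

The proof first empties the pipe in an arbitrarily short time. The remaining rarefied gas is then used to transmit a prescribed stress to the incoming gas, through a sideways Cauchy problem in a Gevrey algebra. The lower bounds on the time rest on a Carleman estimate.
\end{abstract}

\keywords{Compressible Navier--Stokes system, global exact controllability, one boundary control, minimal time, Gevrey classes.}
\subjclass[2020]{76N06, 35Q30, 93B05, 93C20.}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{The system under study}
A viscous isentropic gas enters the pipe $(0,L)$ with a fixed density $Q_0>0$ and a fixed velocity $V_0>0$:
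\begin{equation}\label{NS}
\begin{dcases}
\rho_t+(\rho u)_x=0 &\text{in }(0,T)\times(0,L),\\
\rho(u_t+uu_x)+p(\rho)_x-\nu u_{xx}=0 &\text{in }(0,T)\times(0,L),\\
\rho(t,0)=Q_0,\quad u(t,0)=V_0 &\text{for }t\in(0,T),\\
\rho(0,x)=\rho_0(x),\quad u(0,x)=u_0(x) &\text{for }x\in(0,L).
\end{dcases}
\end{equation}
Throughout, $\nu>0$ is constant and $p(\rho)=a\rho^\gamma$ with $a>0$, $\gamma\ge1$. We act only at $x=L$, and we want to bring an arbitrarily large initial state exactly to the uniform flow $(Q_0,V_0)$. There are two natural settings.

\smallskip
\paragraph{\bf Control on the outflow velocity}
We prescribe $u(t,L)=q(t)$ with $q>0$. The density then needs no condition at $x=L$, so $q$ is the only control. The linearization of this problem at $(Q_0,V_0)$ is the Dirichlet--Dirichlet system proposed as an open problem by Bhandari, Chowdhury, Dutta and Kumbhakar \cite[Section 8]{BCDK}.

\smallskip
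\paragraph{\bf Control at the downstream end}
We allow $q$ to change sign. At the times when $q(t)<0$, the density $\rho(t,L)$ is prescribed as well.

\subsection{Functional spaces}
A state $(\rho_0,u_0)\in H^1(0,L)^2$ is \emph{admissible} if $\min\rho_0>0$ and $(\rho_0,u_0)(0)=(Q_0,V_0)$. A \emph{strong solution} is a solution of \eqref{NS} with
\[
\rho,u\in C([0,T];H^1(0,L)),\qquad \rho>0,\qquad u_t,u_{xx}\in L^2((0,T)\times(0,L)).
\]
It is an \emph{outflow solution} if $u(t,L)>0$ for all $t\in[0,T]$. The controls are the traces of the solution at $x=L$. They are continuous in time, and together with the initial state they determine the solution (Proposition \ref{wp}).

\begin{definition}
Let $(\bar\rho,\bar u)$ be an admissible state and let $T>0$.
\begin{itemize}
\item It is globally reachable at time $T$ by the outflow velocity if every admissible state with $u_0(L)>0$ is the initial state of an outflow solution with $(\rho,u)(T)=(\bar\rho,\bar u)$.
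\item It is globally reachable at time $T$ from the downstream end if every admissible state is the initial state of a strong solution with $(\rho,u)(T)=(\bar\rho,\bar u)$.
\end{itemize}
\end{definition}

\subsection{Notations}
We write $f_\pm=\max(\pm f,0)$ and $\dot f=f_t+uf_x$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and integrals without limits, are taken over the current space interval. The constant $C$ may change at each occurrence.

\subsection{Main results}

\begin{theorem}[Control on the outflow velocity]\label{thm-one}
Let $T_*$ be the infimum of the times at which $(Q_0,V_0)$ is globally reachable by the outflow velocity. Then $L/V_0\le T_*<+\infty$. Moreover, $T_*=L/V_0$ if and only if
\begin{equation}\label{threshold}
p(Q_0)\,L\le\nu V_0 .
\end{equation}
\end{theorem}

Since the uniform flow is stationary, it is globally reachable at every $T>T_*$. The threshold \eqref{threshold} disappears when reverse flow is allowed.

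\begin{theorem}[Control at the downstream end]\label{thm-end}
The state $(Q_0,V_0)$ is globally reachable at time $T$ from the downstream end if and only if $T>L/V_0$. If $T\le L/V_0$, no strong solution reaches it from an admissible state with $u_0\in H^2(0,L)$ and $u_0'(0)\ne0$.
\end{theorem}

The steady states of \eqref{NS} (see also \cite{MZ}) are indexed by the value $S\in\mathbb R$ of the stress $\nu u_x-p(\rho)$ at $x=0$:
\begin{equation}\label{steady}
\bar\rho_S=Q_0V_0/\bar u_S,\qquad \nu\bar u_S'=S+Q_0V_0(\bar u_S-V_0)+p(\bar\rho_S),\qquad \bar u_S(0)=V_0 .
\end{equation}
The right-hand side of the differential equation tends to $+\infty$ as $\bar u_S\to0$ and grows linearly at infinity. Hence $\bar u_S$ is positive and analytic on $[0,+\infty)$. The uniform flow corresponds to $S=-p(Q_0)$. We call $T_S=\int_0^Ldx/\bar u_S$ the transit time. For $S\ge0$ we have $\bar u_S\ge V_0+Sx/\nu$, so $T_S\to0$ as $S\to+\infty$.

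\begin{theorem}[Steady states]\label{thm-steady}
Let $S\in\mathbb R$ and $T>T_S$. Then $(\bar\rho_S,\bar u_S)$ is globally reachable at time $T$ from the downstream end. It is globally reachable at time $T$ by the outflow velocity in each of the following cases:
\begin{itemize}
\item[(i)] $S\ge0$;
\item[(ii)] $S=-p(Q_0)$ and \eqref{threshold} holds.
\end{itemize}
In particular, for every $T>0$, some steady state is globally reachable at time $T$ by the outflow velocity.
\end{theorem}

The size of the initial state is removed by the following fact.

\begin{proposition}[Emptying the pipe]\label{empty}
Let $(\rho_0,u_0)$ be admissible with $u_0(L)>0$. There is $R>0$ with the following property. For all $\tau,\mu>0$, there is an outflow solution on an interval $[0,t_*]$, $t_*\le\tau$, such that
\[
\rho(t_*,\cdot)\le R,\qquad \int_0^L\rho(t_*,x)\,dx\le\mu,\qquad u(t_*,L)=V_0,\qquad \|u_x(t_*)\|_2^2\le\mu .
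\]
\end{proposition}

\begin{remark}
The linear system of \cite{BCDK} is studied for $p'(Q_0)/V_0^2=1$ and $Q_0V_0L/\nu=1$. For these values $p(Q_0)L/(\nu V_0)=1/\gamma$, so \eqref{threshold} holds for every $\gamma\ge1$.
\end{remark}

\subsection{Literature on the controllability of compressible viscous flows}
For the system linearized at a constant state with nonzero velocity, null controllability with periodic conditions and a localized force was proved in \cite{CMRR}. It fails in small time \cite{Maity}. General parabolic-transport systems on the torus are treated in \cite{BKL,KL}.

Bhandari, Chowdhury, Dutta and Kumbhakar \cite{BCDK} asked what one Dirichlet control can achieve. Beyond the transport time, they proved null controllability of the linearized system by the inflow density. For a velocity control they obtained a result up to finite codimension, after replacing the inflow condition on the density by a periodic one. See \cite{Kum} for further linear results with one boundary control.

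For the nonlinear system, Amosova \cite{Amo} proved a local result in Lagrangian coordinates when the initial density already agrees with the target. The closest work to ours is that of Ervedoza, Glass, Guerrero and Puel \cite{EGGP}. They reach $(Q_0,V_0)$ at any time $T>L/V_0$, from states close to it in $H^3\times H^3$, with controls at both ends. Ervedoza and Savel \cite{ES} treated small $H^1\times H^1$ perturbations of smooth trajectories under a geometric condition on the flow. Higher dimensions, heat conduction and magnetic fields are considered in \cite{EGG,Mol,Tao}. All these theorems are local. Koike, Sueur and Vergara-Hermosilla \cite[Section 1.3]{KSV}, who proved a local Lagrangian controllability result, point to global controllability as an open direction.

For comparison, the viscous Burgers equation is globally null controllable in a time independent of the data, but not in small time, even from both ends \cite{FG,GI}.

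\subsection{Our approach and achievement}
Theorem \ref{thm-end} keeps the control time of \cite{EGGP}, and removes both the smallness assumption and the upstream controls. Theorem \ref{thm-one} reduces the control to one scalar function and determines exactly when this costs extra time.

We do not linearize at the target. As in Coron's return method \cite{Coron}, the controlled solution travels far from it, here to a neighbourhood of the vacuum. A gas of negligible mass still has viscosity $\nu$, and its stress is almost constant in space. It therefore acts as a cushion which carries the stress applied at $x=L$ to the front of the incoming gas. If that stress is exactly $-p(Q_0)$, the incoming gas stays uniform and fills the pipe in time $L/V_0$. In the cushion $\nu u_x\approx-p(Q_0)$, so
\[
u(t,L)\approx V_0-\frac{p(Q_0)}{\nu}(L-V_0t).
\]
This explains \eqref{threshold}.

To make the picture exact, we cut off the inflow stress of a free solution and solve the equations in the space direction. For parabolic equations this scheme is that of Guo and Littman \cite{GL} and of the flatness method \cite{MRR,LR}. Here the density is only $H^1$ and has no uniform lower bound, and the inflow boundary crosses the particle paths. We deal with this by measuring regularity along a single vector field, tangent both to the inflow boundary and to the paths of the initial particles.

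We also use several classical ideas: the momentum potential of Kazhikhov and Shelukhin \cite{KS}, Kanel's effective velocity \cite{Kanel}, Angenent's parameter trick \cite{Ang}, majorant algebras in the manner of Wagschal \cite{Wag}, and quasi-static deformation as in Coron and Tr\'elat \cite{CT}.

\subsection{Paper organization}
\begin{itemize}
\item[--] Section \ref{sec-wp} gives well-posedness, with bounds independent of the control. The standard part of the proof is in Appendix \ref{app}.
\item[--] Section \ref{sec-empty} proves Proposition \ref{empty}.
\item[--] Section \ref{sec-short} states the Gevrey estimates, whose proofs are deferred to Section \ref{sec-details}.
\item[--] Section \ref{sec-fill} proves Theorem \ref{thm-steady}, and Section \ref{sec-unif} shows that $T_*<+\infty$.
\item[--] Section \ref{sec-sharp} proves the lower bounds and completes the proofs of Theorems \ref{thm-one} and \ref{thm-end}.
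\end{itemize}

\section{Well-posedness of the system}\label{sec-wp}

Replace $x,t,\rho,u$ by $Q_0V_0x/\nu$, $Q_0V_0^2t/\nu$, $\rho/Q_0$, $u/V_0$. From now on we may thus assume
\[
Q_0=V_0=\nu=1 .
\]
The transport time is then $L$, and \eqref{threshold} reads $aL\le1$. We set
\[
w=u-1,\qquad \sigma=u_x-p(\rho),
\]
so that the equations become $\dot\rho=-\rho u_x$ and $\rho\dot u=\sigma_x$. Besides outflow solutions, we use \emph{piston solutions}. These are strong solutions on $0<x<\ell+t$, where $\ell\ge L$, with $u(t,\ell+t)=1$. For an outflow solution we put $\ell=L$.

\subsection{Bounds independent of the control}
The momentum equation provides a potential $\psi$ with $\psi_x=\rho w$ and $\psi_t=\sigma-\rho uw$. It satisfies
\begin{equation}\label{pot}
\dot\psi=\sigma,\qquad (\partial_t+u\partial_x)(\log\rho+\psi)=-p(\rho).
\end{equation}

\begin{lemma}\label{minp}
Consider an outflow or a piston solution. Let $\varphi_x=\rho v$ and $\dot\varphi\ge v_x-B$, where $\varphi_t,v_x\in L^2_{t,x}$ and $B$ is constant. Suppose that $v=0$ at $x=0$ and $v\ge0$ at the right end. Then $\min\varphi(t)\ge\min\varphi(s)-B(t-s)$ for $t\ge s$.
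\end{lemma}

\begin{proof}
Let $y=(\min\varphi(s)-B(t-s)-\varphi)_+$. Then $\int y\dot y\le-\int yv_x\le-\int y_x^2/\rho$. The convection term, and the term due to the motion of the piston, are bounded by $C\|y\|_2(\|y\|_2+\|y_x\|_2)$. Gronwall's lemma gives $y=0$.
\end{proof}

\begin{lemma}\label{apriori}
For each $A>0$ there are $R\ge1$, $\tau_0\in(0,1]$ and $C_A$ such that every outflow or piston solution with $\ell+\|\rho_0\|_\infty+\|u_0\|_\infty\le A$ satisfies
\[
\rho\le R,\qquad \int\rho\,u_-^2\le C_A\qquad\text{for } t\le\tau_0,
\]
as long as it exists. These constants do not depend on the outflow velocity.
\end{lemma}

\begin{proof}
Let $\tau_0=(1+p(R))^{-2}$, with $R$ to be chosen. Suppose $\rho\le R$ up to a time $t\le\tau_0$. Below, $C_A$ is independent of $R$.

The mass grows at rate at most $1$, so it is bounded by $C_A$. Since $u_-$ vanishes at both ends, testing the momentum equation with it gives $\frac d{dt}\int\rho u_-^2\le\int p^2$. Hence $\int\rho u_-^2+\int\rho w_-\le C_A$.

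The function $\varphi=\psi+L^{-1}\int_0^xy\rho(t,y)\,dy$ satisfies $\varphi_x=\rho v$ with $v=w+x/L$, and
\[
\dot\varphi=v_x-\frac1L-p+\frac1L\int_0^x\rho u\ \ge\ v_x-p(R)-C_A .
\]
Since $|\varphi-\psi|\le C_A$, Lemma \ref{minp} gives $\min\psi(t)\ge\min\psi(s)-C_A$ for $s\le t$.

Every particle starts at a point $(0,x)$ or $(s,0)$. At such a point $\psi$ exceeds its spatial minimum by at most $\int\rho_0|u_0-1|$ or $\int\rho w_-(s)$, hence by at most $C_A$. So $\psi$ decreases by at most $C_A$ from the starting point of any path, and \eqref{pot} gives $\log\rho\le C_A$. Take $R=2e^{C_A}$ and conclude by continuity in time.
\end{proof}

\begin{proposition}\label{wp}
\begin{itemize}
\item[(i)] A strong solution is determined by its initial state, by $u(\cdot,L)$, and by $\rho(\cdot,L)$ on the set where $u(\cdot,L)<0$.
\item[(ii)] Let the initial state be admissible and bounded by $A$ as in Lemma \ref{apriori}. For every positive $q\in C^1([0,\tau_0])$ with $q(0)=u_0(L)$, there is an outflow solution on $[0,\tau_0]$ with $u(\cdot,L)=q$. For such a state on $(0,\ell)$ with $u_0(\ell)=1$, there is a piston solution on $[0,\tau_0]$.
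\item[(iii)] The solutions in (ii) satisfy
\begin{equation}\label{stress}
\frac d{dt}\|\sigma\|_2^2+\frac1R\|\sigma_x\|_2^2\le C(1+\|\sigma\|_2^2)^2,
\end{equation}
where $C$ depends on the data only through $A$ and $\|q\|_{C^1}$ (with $q=1$ for the piston).
\end{itemize}
\end{proposition}

The proof is given in Appendix \ref{app}.

\subsection{Lagrangian coordinates}
Give the label $\xi\ge0$ to the particle located at $\xi$ at time $0$. Give the label $\xi<0$ to the particle which enters at time $-\xi$. Thus the particle $\xi$ starts at time $\xi_-$. Let $X(t,\xi)$ be its position, and put
\[
J=X_\xi,\qquad r(\xi)=\rho_0(\xi)\ \ (\xi\ge0),\qquad r(\xi)=1\ \ (\xi\le0).
\]
Then $\rho=r/J$. We keep the names $w,\sigma$ in the new variables. The system becomes
\begin{equation}\label{lag}
J_t=w_\xi=F:=J\big(\sigma+p(r/J)\big),\qquad rw_t=\sigma_\xi,\qquad J(\xi_-,\xi)=1,\qquad w(t,-t)=0 .
\end{equation}
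Define
\[
\cI f(t,\xi)=\int_{\xi_-}^tf(t',\xi)\,dt',\qquad \cP f(t,\xi)=\int_{-t}^\xi f(t,y)\,dy .
\]
Since $(J^\gamma)_t=\gamma\sigma J^\gamma+\gamma p(r)$, we have
\begin{equation}\label{Jform}
J=e^{\Psi}\Big(1+\gamma\,p(r)\,\cI\big(e^{-\gamma\Psi}\big)\Big)^{1/\gamma},\qquad \Psi=\cI\sigma .
\end{equation}
Note that $\Psi$ is the increment of $\psi$ along the path.

Conversely, given $\sigma$, define $J$ by \eqref{Jform}, $F$ by \eqref{lag}, $w=\cP F$ and $X=\cP J$. Then $X_t=1+w$, and the only equation of \eqref{lag} left to impose is $rw_t=\sigma_\xi$. It can be written
\begin{equation}\label{side}
\sigma(t,\xi)=\sigma(t,-t)+\cK F(t,\xi),\qquad \cK F:=\cP(r\,\partial_t\cP F).
\end{equation}

\section{Emptying the pipe in small time}\label{sec-empty}

\begin{proof}[\bf Proof of Proposition \ref{empty}]
Take $R,\tau_0$ from Lemma \ref{apriori}. It is enough to obtain $t_*\le3\tau$ when $3\tau\le\tau_0$. Let $\delta\in(0,\tau^2)$. Constants may depend on $\tau$ and on the initial state, but not on $\delta$ or on the control.

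On $[0,\tau]$ take any smooth positive $q$ which starts at $u_0(L)$ and equals $1$ near $\tau$. Divide $[\tau,2\tau]$ into periods of equal length $d\le\delta/2$. Take $q\ge1$ smooth there, equal to $1$ on the first and last quarters of each period, and equal to a large number $U$ on a central interval of length $d/4$.

\smallskip
\textbf{Step 1.} \emph{Good times.} Let $m(t)=\int\rho|w|$, which bounds the oscillation of $\psi(t)$. Conservation of mass gives $\int_\tau^{2\tau}\rho u(t,x)\,dt\le\tau+RL$ for each $x$. Since $|w|\le u+2u_-+1$, Lemma \ref{apriori} yields
\[
\int_\tau^{2\tau}m(t)\,dt\le C_0,
\]
with $C_0$ independent of $d$ and $U$. Call $t$ \emph{good} if $m(t)\le K:=8C_0/\tau$. In at least one period, the times that are not good have measure at most $d/8$. In that period choose a good time $s$ in the first quarter and a good time $t_1$ in the last quarter. Between them, the good times with $q=U$ have measure at least $d/8$.

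\smallskip
\textbf{Step 2.} \emph{Loss of mass.} Label the particles by their position at time $s$. Those still in the pipe at time $t\ge s$ form an interval $[0,b(t)]$; put $b(t)=0$ if there are none. While $b>0$ we have $X(t,b(t))=L$, so $b'=-q/J(t,b)$. By \eqref{pot},
\[
\log J(t,\xi)=\psi(t,X(t,\xi))-\psi(s,\xi)+\int_s^tp\,dt' .
\]
At a good time, any two values of $J(t,\cdot)$ on $[0,b]$ therefore have ratio at most $\Lambda:=e^{2K+2p(R)}$. Hence $L\ge\int_0^bJ\,d\xi\ge bJ(t,b)/\Lambda$, that is, $b'\le-qb/(\Lambda L)$. As $b$ is nonincreasing,
\[
\int\rho(t_1)\le d+Rb(t_1)\le d+RL\,e^{-Ud/(8\Lambda L)}\le\delta
\]
for $U$ large. We now redefine $q=1$ after $t_1$, and count time from $t_1$.

\smallskip
\textbf{Step 3.} \emph{Relaxation of the velocity.} We work on $[0,\sqrt\delta]$, where the mass is at most $2\sqrt\delta$ and $w$ vanishes at both ends. Lemma \ref{minp} applies to $\psi$ and to $-\psi$. It shows that all values of $\psi$ lie in one interval of length $K+p(R)$. By \eqref{pot}, the gas entering after time $0$ has density at least $1/\Lambda$, so it lies in $[0,\Lambda t]$. Therefore
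\[
\int x\rho\,dx\le L\delta+\Lambda t^2\le C\delta .
\]
Let $E=\int\rho w^2$. The bound $w^2\le x\|w_x\|_2^2$ and the energy identity give
\begin{equation}\label{relax}
E\le C\delta\|w_x\|_2^2,\qquad E'+\|w_x\|_2^2\le\int p^2\le C\sqrt\delta .
\end{equation}
To start this differential inequality, note that
\[
\frac d{dt}\int\psi\,dx=-\int p-E-\big(\psi(t,L)-\psi(t,0)\big).
\]
Thus $\int_0^{\sqrt\delta}E\,dt\le C$, and $E\le C\delta^{-1/2}$ at some time before $\sqrt\delta/3$. By \eqref{relax},
\[
E(2\sqrt\delta/3)\le C\delta^{-1/2}e^{-1/(C\sqrt\delta)}+C\delta^{3/2}\le C\delta^{3/2}.
\]
Integrating \eqref{relax} over $[2\sqrt\delta/3,\sqrt\delta]$, we find a time at which $\|w_x\|_2^2\le C\sqrt\delta$. For $\delta$ small this time has the required properties.
\end{proof}

\section{A short description of the Gevrey estimates}\label{sec-short}

\subsection{The setting}
Fix $T_1>0$, $\ell>L$ and $R\ge1$, and let $\eps>0$ be small. We consider an admissible state $(r,1+w_0)$ on $(0,\ell)$ with
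\begin{equation}\label{small}
0<r\le R,\qquad \int_0^\ell r\le\eps^3,\qquad w_0\in H^1_0(0,\ell),\qquad \|w_0'\|_2^2\le\eps,
\end{equation}
and put $r=1$ for $\xi<0$. For a closed interval $I\subset[0,T_1]$ let
\[
\Omega_I=\{(t,\xi):t\in I,\ -t\le\xi\le\ell\}.
\]
In Sections \ref{sec-short}, \ref{sec-fill} and \ref{sec-details}, the constants do not depend on $\eps$, $r$, $w_0$ or $I$.

Introduce the vector field
\[
Z=g(t)\,\partial_t-g(\xi_-)\,\partial_\xi,\qquad g(t)=\frac{\eps t^2}{t^2+\eps^2}.
\]
It is tangent to the inflow boundary $\xi=-t$, and $Zr=0$. Let $\phi(\xi)$ be the continuous function with
\[
\phi=0\ \text{ for }\xi\le-\eps,\qquad \phi'=\eps^{-1}\ \text{ on }(-\eps,0),\qquad \phi'=1+\eps^{-3}r\ \text{ on }(0,\ell).
\]
By \eqref{small}, $0\le\phi\le\ell+2$.

Let $\cG_I$ be the space of real continuous functions $f$ on $\Omega_I$ whose derivatives $Z^nf$ along the flow of $Z$ exist and are continuous, and for which
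\[
\|f\|_I=\sum_{n\ge0}[f]_n<+\infty,\qquad [f]_n=\sup_{\Omega_I}\frac{e^{-n\phi}|Z^nf|}{n!^2}.
\]
By Leibniz' rule, $\cG_I$ is a Banach algebra. We write $|f|_*=\sum_{n\ge1}[f]_n$. We denote by $\|f\|_I^-$ the norm computed on $\Omega_I\cap\{\xi\le0\}$ only.

\subsection{The estimates}

\begin{lemma}\label{alg}
\begin{itemize}
\item[(i)] For smooth $H$,
\begin{equation}\label{comp}
\|H(f)\|_I\le\sum_{k\ge0}\frac{\sup_{\Omega_I}|H^{(k)}(f)|}{k!^2}\,|f|_*^k .
\end{equation}
If $H$ is Gevrey of order less than $2$ on a compact interval, then $f\mapsto H(f)$ is bounded and Lipschitz on bounded sets of functions with values in that interval.
\item[(ii)] $|t/\eps|_*+|\xi_-/\eps|_*\le C$.
\item[(iii)] If $0\in I$, then $\|\cI f\|_I\le C\|f\|_I$. If also $f=0$ wherever $t>\eps$, then $\|\cI f\|_I\le C\eps\|f\|_I$.
\end{itemize}
\end{lemma}

The next lemma expresses that a gas of small mass transmits stress almost perfectly.

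\begin{lemma}\label{Ksmall}
Let $I\subset[\eps/4,T_1]$, and let $F\in\cG_I$ vanish wherever $\xi<-\eps$. Then
\[
\|\cK F\|_I\le C\eps\|F\|_I^-+C\eps^2\|F\|_I .
\]
\end{lemma}

The support condition is empty when $I\subset[\eps/4,\eps]$. The last lemma is a smoothing property which is uniform near the vacuum.

\begin{lemma}\label{free}
For small $\eps$, the piston solution starting from \eqref{small} exists on $[0,2\eps]$. Its Lagrangian unknowns, marked by the superscript $f$, satisfy
\[
\sup_{t\le2\eps}\big(\|\sigma^f(t)\|_2+\|w^f_\xi(t)\|_2\big)\le C\sqrt\eps,\qquad
\|\Psi^f\|_{[0,\eps]}\le C\eps,\qquad
\|\sigma^f\|_{[\eps/4,\eps]}+\|F^f\|_{[\eps/4,\eps]}\le C .
\]
\end{lemma}

\section{Global controllability in the transit time}\label{sec-fill}

\begin{proof}[\bf Proof of Theorem \ref{thm-steady}]
We may assume $u_0(L)>0$. Otherwise we extend the initial state to a slightly longer pipe, whose transit time is still less than $T$, so that the velocity is positive at the new end; we then restrict the solution to $(0,L)$.

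\smallskip
\textbf{Step 1.} \emph{Preparation.} In Lagrangian coordinates the steady state depends only on the age $z=t-\xi_-$ of the particle:
\[
\bar w=\omega(z),\qquad \bar F=\omega'(z),\qquad \bar\sigma=\Sigma(z):=S+\omega(z).
\]
Here $\omega$ is analytic on $[0,T_1]$ for some $T_1\in(T_S,T)$, and $\omega(0)=0$. We use the same formulas to define $\bar F$ and $\bar\sigma$ for $\xi>0$. By Lemma \ref{alg}, the functions $\bar F$, $\bar\sigma$ and $\bar\Psi=\cI\bar\sigma$ are bounded in $\cG_{[0,T_1]}$. Their defect in \eqref{side} is
\[
e:=\bar\sigma(t,-t)-\bar\sigma+\cK\bar F=\int_0^{\xi_+}r(y)\big(\omega'(t)+y\,\omega''(t)\big)\,dy,\qquad \|e\|_{[0,T_1]}\le C\eps^3 .
\]

Put $\ell=2L\exp(T_1\max|\Sigma|)$. Apply Proposition \ref{empty} with $\tau=T-T_1$ and $\mu=\eps^3/2$. Extend the state at time $t_*$ to $(0,\ell)$, with $u=1$ on $(L,\ell)$, so that \eqref{small} holds. The bound $R$ is independent of $\eps$. We now count time from $t_*$. It is enough to reach the steady state at time $T_1$.

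\smallskip
\textbf{Step 2.} \emph{An approximate solution.} Fix a nonincreasing function $\chi_0$, Gevrey of order $3/2$, equal to $1$ on $(-\infty,1/2]$, positive on $(-\infty,3/4)$ and zero on $[3/4,+\infty)$. Put
\[
\chi(t)=\chi_0(t/\eps),\qquad \sigma^0=\chi\sigma^f+(1-\chi)\bar\sigma,\qquad I_1=[\eps/4,T_1].
\]
By Lemma \ref{alg}, $\chi$ and $\eps\chi'$ are bounded in $\cG_{[0,T_1]}$. With $D=\Psi^f-\bar\Psi$ we have $\|D\|_{[0,\eps]}\le C\eps$ and $\cI\sigma^0-\bar\Psi=\chi D-\cI(\chi'D)$. Lemmas \ref{alg} and \ref{free} then give
\begin{equation}\label{base}
\|\cI\sigma^0-\bar\Psi\|_{[0,T_1]}\le C\eps,\qquad \|\sigma^0\|_{I_1}\le C .
\end{equation}

\smallskip
\textbf{Step 3.} \emph{The exact solution.} Let $\mathcal B$ be the set of $\zeta$ in the closed unit ball of $\cG_{[0,T_1]}$ which vanish both for $t\le\eps/2$ and for $\xi\le-\eps$. For $\zeta\in\mathcal B$ put $\sigma=\sigma^0+\zeta$, and define $J$ and $F$ by \eqref{Jform} and \eqref{lag}.

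The function $p(r)$ has norm at most $p(R)$, and the bracket in \eqref{Jform} is at least $1$. By \eqref{base} and Lemma \ref{alg}, the map $\zeta\mapsto F$ is therefore bounded and Lipschitz from $\mathcal B$ to $\cG_{I_1}$, uniformly in $\eps$. Since \eqref{Jform} involves only the past of each particle,
\begin{equation}\label{agree}
F=F^f\ \text{ for }t\le\eps/2,\qquad F=\bar F\ \text{ for }\xi\le-\eps .
\end{equation}

On $\Omega_{I_1}$ define
\[
\cT\zeta=\sigma^0(t,-t)-\sigma^0+\cK F .
\]
The piston solution satisfies \eqref{side}, and hence
\begin{equation}\label{Tform}
\cT\zeta=\cK(F-\bar F)-\chi\,\cK(F^f-\bar F)+(1-\chi)e .
\end{equation}
The operator $\cK$ is local in time and uses only smaller values of $\xi$. By \eqref{agree}, $\cT\zeta$ vanishes for $t\le\eps/2$ and for $\xi\le-\eps$. We extend it by zero to $t\le\eps/4$.

Lemma \ref{Ksmall} applies to the first two terms of \eqref{Tform}, and also to the difference of two functions $F$. Thus $\cT$ is bounded by $C\eps$ and is $C\eps$-Lipschitz on $\mathcal B$. For small $\eps$ it has a fixed point, and
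\begin{equation}\label{zeta}
\|\zeta\|_{[0,T_1]}+\|\Psi-\bar\Psi\|_{[0,T_1]}\le C\eps .
\end{equation}
With $w=\cP F$, the identity $\zeta=\cT\zeta$ gives $\sigma_\xi=rw_t$. We have obtained a solution of \eqref{lag} on $\Omega_{[0,T_1]}$. It equals the piston solution for $t\le\eps/2$, and the steady state for $\xi\le-\eps$.

\smallskip
\textbf{Step 4.} \emph{Return to Eulerian coordinates.} For $t\ge\eps/4$ the function $w$ is $C^1$, so $\sigma_\xi=rw_t$ is continuous. Moreover
\[
\Psi_\xi=\mathbf 1_{\xi<0}\,\sigma(\xi_-,\xi)+\cI\sigma_\xi,
\]
and the inflow trace of $\sigma$ is square integrable. Since $r\in H^1$, the functions $\Psi$ and $J$ are $H^1$ in $\xi$, continuously in time. The same holds for $w_\xi=F$ when $t\ge\eps/4$.

By \eqref{zeta}, $J\ge e^\Psi\ge\frac12\exp(-T_1\max|\Sigma|)$. Hence $X(t,\cdot)$ is a $C^1$ diffeomorphism and $X(t,\ell)\ge L$. The Eulerian solution is thus defined on all of $[0,T_1]\times[0,L]$, and it is strong. If $T_1-\eps>T_S$, the particles $\xi\le-\eps$ fill $[0,L]$ at time $T_1$. The state is then $(\bar\rho_S,\bar u_S)$. This proves the first assertion.

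\smallskip
\textbf{Step 5.} \emph{The sign of the control.} For $t\le\eps/2$, Lemma \ref{free} gives $|w|\le C\sqrt\eps$, so $u>0$. For $t\ge\eps/2$ we integrate $u_x=\sigma+p$ over $(0,L)$ and use the $L^2$ bound on $\sigma^f$:
\begin{equation}\label{sign}
u(t,L)\ge1+(1-\chi)L\min\Sigma-C\sqrt\eps\,\chi+\int_0^Lp\,dx-L\|\zeta(t)\|_\infty .
\end{equation}
In case (i) we have $\Sigma\ge0$, and so $u(t,L)\ge1-C\sqrt\eps>0$.

In case (ii) we have $\Sigma=-a$, $\bar F=e=0$ and $aL\le1$. For $\xi\le0$, formula \eqref{Jform} applied to $\bar\Psi$ gives the value $1$. By \eqref{zeta}, $\|J-1\|^-_{[0,T_1]}\le C\eps$. The gas which has entered therefore contributes at least $a\eps/4$ to $\int_0^Lp\,dx$, and \eqref{sign} becomes
\begin{equation}\label{sign2}
u(t,L)\ge\frac{\chi(t)}2+\frac{a\eps}4-L\|\zeta(t)\|_\infty .
\end{equation}
Let $\beta\in(1/2,3/4)$ and $I=[\beta\eps,T_1]$. For $\xi\le0$ we have
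\[
F=J\big(\chi(\sigma^f+a)+\zeta+p(1/J)-a\big),
\]
so $\|F\|_I^-\le C(\|\chi\|_I+\eps)$. Now \eqref{Tform} and Lemma \ref{Ksmall} give
\[
\|\zeta\|_I\le C_1\eps\big(\|\chi\|_I+\eps\big),
\]
with $C_1$ independent of $\beta$. By \eqref{comp} and dominated convergence, $\|\chi\|_I\to0$ as $\beta\to3/4$, uniformly in $\eps$. Fix $\beta$ with $C_1L\|\chi\|_I\le a/8$. For small $\eps$, the right-hand side of \eqref{sign2} is then positive on $I$. On $[\eps/2,\beta\eps]$ it is at least $\chi_0(\beta)/2-C\eps>0$. The solution is therefore an outflow solution.
\end{proof}

\section{Uniform time for all values of the parameters}\label{sec-unif}

\begin{proposition}\label{connect}
For any $S,S'\in\mathbb R$, there is an outflow solution which goes from $(\bar\rho_S,\bar u_S)$ to $(\bar\rho_{S'},\bar u_{S'})$ in finite time.
\end{proposition}

\begin{proof}
By compactness of the segment between $S$ and $S'$, it suffices to treat all $S,S'$ in some neighbourhood of a given $S_0$. Let $\Sigma_0(z)$ be the stress of the steady state $S_0$ as a function of the age. It is defined on $[0,z_1]$ for some $z_1>T_{S_0}$.

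We use the age $z\in[0,z_1]$ and a slow time $t\in\mathbb R$, the physical time being $t/\delta$. All particles come from the inflow, so $r=1$. The operators become
\[
\cP f=\int_0^zf(t,y)\,dy,\qquad \cI f=\int_0^zf\big(t-\delta(z-y),y\big)\,dy .
\]
Let $F(\sigma)$ be given by \eqref{Jform} and \eqref{lag}. The momentum equation is $\sigma_z=w_z+\delta w_t$. We solve it in the form
\begin{equation}\label{slow}
\sigma=S'+(S-S')\chi_0(t)+\cP F(\sigma)+\delta\,\cP^2\partial_tF(\sigma).
\end{equation}

Use the algebra of Section \ref{sec-short} on $\mathbb R\times[0,z_1]$, with $Z=\partial_t$ and $\phi=z$. The operators $\cP$ and $\cI$ commute with $\partial_t$ and are bounded uniformly in $\delta$. Integrating the bound $|\partial_t^{n+1}f|\le[f]_{n+1}(n+1)!^2e^{(n+1)z}$ twice in $z$ gives
\[
[\cP^2\partial_tf]_n\le e^{z_1}[f]_{n+1}.
\]
So $\cP^2\partial_t$ is bounded. Estimate \eqref{comp} holds with the same proof. Together with Taylor's formula, it shows that $F$ is differentiable, and that $F'$ is bounded and Lipschitz on bounded sets, uniformly in $\delta$.

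Now pass to the equivalent norm $\|e^{-Nz}f\|$, $N\ge1$, for which $\cP$ and $\cI$ have norm at most $1/N$. The operator $F'(\Sigma_0)$ is built from $\cI$ and from multiplications by fixed bounded functions of $z$. Its norm is therefore bounded independently of $N$ and $\delta$. We choose in turn:
\begin{itemize}
\item[--] $N$ such that $\cP F'(\Sigma_0)$ has norm at most $1/8$;
\item[--] a closed ball centred at $\Sigma_0$ on which $\cP F$ is $\frac14$-Lipschitz, $1+\cP F>0$, and $\cP J>L$ at $z=z_1$, for all $\delta$;
\item[--] $\delta>0$ such that $\delta\cP^2\partial_tF$ is $\frac14$-Lipschitz on this ball.
\end{itemize}
The right-hand side of \eqref{slow} moves $\Sigma_0$ by $S'-S_0+(S-S')\chi_0$. For $S,S'$ close to $S_0$, it is thus a contraction of the ball.

The iterates starting from $\Sigma_0$ are independent of $t$ on each of the sets $\{t\le0\}$ and $\{t-\delta z\ge1\}$. So is the fixed point. On these sets it solves the steady equation, with inflow stress $S$ and $S'$ respectively. Finally $\sigma$, $J$ and $F$ are $C^1$, so the restriction of the solution to $0\le x\le L$ is an outflow solution.
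\end{proof}

By Theorem \ref{thm-steady}(i), every admissible state with $u_0(L)>0$ is driven to the steady state $S=0$ in one fixed time. Proposition \ref{connect} gives one fixed outflow solution from there to the uniform flow. Hence
\begin{equation}\label{finite}
T_*<+\infty .
\end{equation}

\section{Sharpness of the time and of the threshold}\label{sec-sharp}

\subsection{A rigidity result}
We first show that every successful control must keep the incoming gas uniform, as ours does.

\begin{proposition}\label{rigid}
Let a strong solution satisfy $(\rho,u)(T)=(1,1)$, and let $t_0=(T-L)_+$. Then $(\rho,u)=(1,1)$ on $\{0\le x\le t-t_0,\ t\le T\}$.
\end{proposition}

\begin{proof}
We prove the following claim: if the particle entering at a time $s_0\in(0,T)$ stays in $[0,L)$ up to time $T$, then the flow is uniform behind it.

The claim implies the proposition. Indeed, the set of such $s_0$ is open and contains all times close to $T$. By the claim, the corresponding paths are $x=t-s_0$. The set is therefore also closed in $(t_0,T)$, and contains this interval.

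\smallskip
\textbf{Step 1.} \emph{A differential inequality.} Use the label $s=-\xi$ on the triangle $\Delta=\{s_0\le s\le t\le T\}$. There
\[
J_t=-w_s,\qquad w_t=(w_s/J)_s-\gamma p\,(\log J)_s .
\]
The effective velocity $v=w+(\log J)_s$ satisfies $v_t=\gamma p\,(w-v)$ and $v(T,\cdot)=0$. Hence
\[
|v(t,s)|\le CN(s),\qquad N(s)^2:=\int_s^Tw(t,s)^2\,dt .
\]
In particular $J_s=J(v-w)$ is bounded. Differentiating $\log J=-\int_s^t(w_s/J)\,dt'$ in $s$ shows that $v=w_s$ on the side $\Gamma=\{t=s\}$. Thus
\begin{equation}\label{ineq}
|Jw_t-w_{ss}|\le C(|w|+|w_s|+N)\ \text{ in }\Delta,\qquad w=0,\quad|w_s|\le CN\ \text{ on }\Gamma,
\end{equation}
and $w(T,\cdot)=0$.

\smallskip
\textbf{Step 2.} \emph{A Carleman estimate.} Fix $s_1\in(s_0,T)$. Let $\vartheta(s)$ be smooth, zero near $s_0$ and equal to $1$ for $s\ge s_1$. For $k,\tau\ge1$ set
\[
\varphi=e^{ks},\qquad h=\tau\varphi',\qquad y=e^{\tau\varphi}\vartheta w .
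\]
Then
\[
G:=e^{\tau\varphi}(J\partial_t-\partial_s^2)(\vartheta w)=Ay+By+khy,\qquad Ay=-y_{ss}-h^2y,\qquad By=Jy_t+2hy_s .
\]
The function $y$ vanishes on $\Gamma$, at $t=T$ and near $s=s_0$. Integration by parts, justified by density, gives
\[
\iint Ay\,By=k\iint(hy_s^2+3h^3y^2)+\iint J_sy_sy_t+\frac12\iint J_t(h^2y^2-y_s^2)-\int_\Gamma\Big(h-\frac12\Big)y_s^2\,ds .
\]
We have $|J_sy_sy_t|\le C|y_s||By|+Chy_s^2$ with $C$ independent of $k$ and $\tau$. Fix $k\ge2C$; then $h$ is comparable to $\tau$.

The function $J_t=-w_s$ is bounded in $L^2_s$, uniformly in $t$. By the Gagliardo--Nirenberg and Young inequalities, at each time,
\begin{align*}
\int|J_t|\,y_s^2&\le C\|y_s\|_2^{3/2}\|y_{ss}\|_2^{1/2}\le C\big(\tau^{2/3}\|y_s\|_2^2+\tau^{-2}\|Ay\|_2^2+\tau^2\|y\|_2^2\big),\\
\int|J_t|\,h^2y^2&\le C\tau^2\|y\|_2^{3/2}\|y_s\|_2^{1/2}\le C\big(\tau^{8/3}\|y\|_2^2+\|y_s\|_2^2\big).
\end{align*}
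Expanding $\iint(Ay+By)^2$ and absorbing these terms, we obtain for large $\tau$
\[
\iint(\tau y_s^2+\tau^3y^2)\le C\iint G^2+C\tau\int_\Gamma y_s^2\,ds .
\]

The weight does not depend on $t$, so $\int e^{2\tau\varphi}\vartheta^2N^2\,ds=\iint y^2$. By \eqref{ineq}, the right-hand side above is at most
\[
C\iint(y_s^2+\tau^2y^2)+Ce^{2\tau\varphi(s_1)}.
\]
We absorb the integral and let $\tau\to+\infty$. This gives $w=0$ for $s>s_1$. As $s_1$ is arbitrary, $w=0$ and $J=1$ in $\Delta$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{thm-end}]
For $T>L$, apply Theorem \ref{thm-steady} with $S=-a$.

Let $T\le L$, and let a strong solution with $u_0\in H^2(0,L)$ reach $(1,1)$ at time $T$. By Proposition \ref{rigid}, $u_x(t,0)=0$ for almost every $t$. Put $y=\vartheta(x)(u-u_0)$, with $\vartheta$ smooth, equal to $1$ near $0$ and to $0$ near $L$. Then $y$ has zero initial and boundary values, and $\rho y_t-y_{xx}\in L^\infty(0,T;L^2)$. Testing with $y_t$ gives
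\[
\sup_{t\le h}\|y_x\|_2^2+\int_0^h\|y_{xx}\|_2^2\,dt\le Ch .
\]
Consequently
\[
h\,u_0'(0)^2=\int_0^hy_x(t,0)^2\,dt\le2\int_0^h\|y_x\|_2\|y_{xx}\|_2\,dt\le Ch^{3/2}.
\]
Letting $h\to0$, we find $u_0'(0)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-one}]
Theorem \ref{thm-end} and \eqref{finite} give $L\le T_*<+\infty$. Theorem \ref{thm-steady}(ii) gives $T_*=L$ when $aL\le1$.

Suppose now that $aL>1$ and $T_*=L$. For small $\delta>0$, take an admissible state with $u_0=1$, $\rho_0\le1$ and $\int\rho_0\le\delta$. Take an outflow solution which drives it to $(1,1)$ at time $L+\delta$. The constants of Lemma \ref{apriori} are independent of $\delta$. Fix $\tau\le\tau_0/2$ with $a(L-\tau)>1$, assume $\delta\le\tau$, and count time from the instant $\delta$.

By Proposition \ref{rigid}, the flow is uniform for $x\le t$. We may therefore normalize $\psi(t,t)=-at$. The gas in $(t,L)$ has mass at most $2\delta$. For $t\le\tau$, Lemma \ref{apriori} and the Cauchy--Schwarz inequality give $\int_t^L\rho w_-\le C\sqrt\delta$. Hence
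\begin{equation}\label{low}
\psi(t,x)\ge-at-C\sqrt\delta\qquad(0\le t\le\tau,\ t\le x\le L).
\end{equation}
Since $\frac d{dt}\int_t^L(L-x)\rho\,dx=-\int_t^L\rho u\,dx$, we also have $\int_0^\tau\!\int_t^L\rho u\le2L\delta$. It follows that $\int_0^\tau\!\int_t^L\rho|w|\le C\sqrt\delta$. So there is $t_1\in[\tau/2,\tau]$ with
\begin{equation}\label{up}
\psi(t_1,x)\le-at_1+C\sqrt\delta\qquad(t_1\le x\le L).
\end{equation}

No gas enters at $x=L$. The particles which fill $(t_1,L)$ at time $t_1$ were therefore in $(0,L)$ at time $0$. Apply \eqref{Jform} to them, with $r=\rho(0,\cdot)$. By \eqref{low} and \eqref{up}, we have $\Psi(t_1)\le-at_1+C\sqrt\delta$, and $\Psi(t_1)-\Psi(t)\le C$ for $t\le t_1$. Thus $J(t_1,\xi)\le e^{-at_1+C\sqrt\delta}+Cr(\xi)$. Integrating in $\xi$,
\[
L-t_1\le Le^{-at_1+C\sqrt\delta}+C\delta .
\]
But $(L-t)e^{at}$ is strictly increasing on $[0,\tau]$, so $(L-t_1)e^{at_1}\ge(L-\tau/2)e^{a\tau/2}>L$. This is a contradiction for small $\delta$.
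\end{proof}

\section{Detailed proofs of the Gevrey estimates}\label{sec-details}

\subsection{The flow of the vector field}
Let $\Phi_\lambda$ be the flow of $g(t)\partial_t$. The function $t^2/(1+t^2)$ is bounded and holomorphic in the strip $|\operatorname{Im}t|<1/2$. By scaling and Cauchy's estimates, there is $\lambda_1\in(0,1)$, independent of $\eps$, such that $\Phi_\lambda(t)$ is holomorphic in $|\lambda|\le\lambda_1$ and
\begin{equation}\label{flow}
\eps^{-1}|\Phi_\lambda(t)-t|+|\Phi_\lambda'(t)-1|+\eps|\Phi_\lambda''(t)|\le C|\lambda|\qquad(t\in\mathbb R).
\end{equation}
Since $g$ has a double zero at the origin, $\Phi_\lambda(0)=0$ and $\Phi'_\lambda(0)=1$. The flow of $Z$ is
\[
\Theta_\lambda(t,\xi)=\big(\Phi_\lambda(t),\ \xi_+-\Phi_\lambda(\xi_-)\big).
\]
Put $\theta=\Phi'_\lambda(t)$ and $\kappa=\Phi'_\lambda(\xi_-)$. The function $\kappa$ is Lipschitz in $\xi$ and equals $1$ for $\xi\ge0$. For real $\lambda$, a change of variables gives
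\begin{equation}\label{conj}
(\cI f)\circ\Theta_\lambda=\cI(\theta\,f\circ\Theta_\lambda),\qquad (\cP f)\circ\Theta_\lambda=\cP(\kappa\,f\circ\Theta_\lambda).
\end{equation}
The $j$-th derivatives of $\theta$ and $\kappa$ at $\lambda=0$ are bounded by $b_j\,j!^2$, where $b_j=C\lambda_1^{-j}/j!$ is summable. Differentiating \eqref{conj} at $\lambda=0$, we obtain
\begin{equation}\label{leib}
\frac{|Z^n\cP f|}{n!^2}\le\sum_{j=0}^nb_{n-j}\,\cP\Big(\frac{|Z^jf|}{j!^2}\Big),
\end{equation}
and the same inequality with $\cI$ in place of $\cP$.

\subsection{Proof of Lemma \ref{alg}}
Fa\`a di Bruno's formula reads
\[
\frac{Z^nH(f)}{n!}=\sum_{k=1}^n\frac{H^{(k)}(f)}{k!}\sum_{\substack{n_1+\dots+n_k=n\\ n_i\ge1}}\ \prod_{i=1}^k\frac{Z^{n_i}f}{n_i!}.
\]
Since $k!\,n_1!\cdots n_k!\le n!$, summing over $n$ gives \eqref{comp}. If $H$ is Gevrey of order less than $2$, the series converges for every value of $|f|_*$. The Lipschitz bound follows by applying this to $H'$ in
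\[
H(f_1)-H(f_0)=(f_1-f_0)\int_0^1H'\big(f_0+s(f_1-f_0)\big)\,ds .
\]
Part (ii) follows from \eqref{flow} and Cauchy's estimates. Part (iii) follows from \eqref{leib} for $\cI$, because $\phi$ does not depend on $t$. \qed

\subsection{Proof of Lemma \ref{Ksmall}}
Since $g(t)\partial_t=Z+g(\xi_-)\partial_\xi$, and $r=1$ for $\xi\le0$, we have
\begin{equation}\label{Kform}
\cK F=\frac1{g(t)}\Big(\cP(rZ\cP F)+\cP\big(g(\xi_-)F\big)\Big).
\end{equation}
By \eqref{comp} and Lemma \ref{alg}(ii), $\|1/g(t)\|_I\le C/\eps$ and $\|g(\xi_-)\|_I\le C\eps$. The function $g(\xi_-)F$ is supported in $-\eps\le\xi\le0$. So \eqref{leib} gives
\[
\|\cP(g(\xi_-)F)\|_I\le C\eps^2\|F\|_I^- .
\]

For the other term we use twice the inequality
\begin{equation}\label{gain}
\int_{-\eps}^\xi(n+1)\,\phi'e^{(n+1)\phi}\le e^{(n+1)\phi(\xi)}.
\end{equation}
Let $c_n=\sum_jb_{n-j}[F]_j$, and let $c_n^-$ be the same quantity computed on $\xi\le0$. Recall that $\phi'=1/\eps$ on $(-\eps,0)$ and $\phi'\ge1$ on $(-\eps,\ell)$. By \eqref{leib} and \eqref{gain},
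\[
\frac{|Z^{n+1}\cP F|}{n!^2}\le(n+1)e^{(n+1)\phi}\times
\begin{cases}\eps\,c_{n+1}^-,&-\eps\le\xi\le0,\\ c_{n+1},&0\le\xi\le\ell,\end{cases}
\]
and the left-hand side vanishes for $\xi<-\eps$.

Next, $Zr=0$, $r=\eps\phi'$ on $(-\eps,0)$, and $r\le\eps^3\phi'$ on $(0,\ell)$. Therefore
\[
\frac{|Z^n(rZ\cP F)|}{n!^2}\le d_n\,(n+1)\,\phi'e^{(n+1)\phi},\qquad d_n=\eps^2c^-_{n+1}+\eps^3c_{n+1}.
\]
A second use of \eqref{leib} and \eqref{gain} gives $[\cP(rZ\cP F)]_n\le e^{\ell+2}\sum_jb_{n-j}d_j$. Summing over $n$,
\[
\|\cP(rZ\cP F)\|_I\le C\eps^2\|F\|_I^-+C\eps^3\|F\|_I .
\]
The lemma follows from \eqref{Kform}. \qed

\subsection{Proof of Lemma \ref{free}}\

\textbf{Step 1.} \emph{Real estimates.} The state \eqref{small} satisfies the hypothesis of Lemma \ref{apriori} with $A=\ell+R+2$. For small $\eps$ the piston solution therefore exists on $[0,2\eps]$, with uniformly bounded density. Its mass is at most $3\eps$, so $\|p\|_2^2\le C\eps$. Since $\|\sigma^f(0)\|_2^2\le C\eps$, inequality \eqref{stress} gives, in Eulerian coordinates,
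\[
\sup_{t\le2\eps}\|\sigma^f\|_2^2+\int_0^{2\eps}\|\sigma^f_x\|_2^2\,dt\le C\eps,\qquad\text{hence}\qquad \int_0^{2\eps}\|\sigma^f\|_\infty\,dt\le C\eps .
\]
Thus $\Psi^f=O(\eps)$ and $J^f=1+O(\eps)$. The first estimate of the lemma follows.

\smallskip
\textbf{Step 2.} \emph{A complex deformation.} Write $\Omega=\Omega_{[0,\eps]}$. For real $|\lambda|\le\lambda_1$, the functions $(w,\sigma,\Psi,J)=(w^f,\sigma^f,\Psi^f,J^f)\circ\Theta_\lambda$ are defined on $\Omega$. By \eqref{lag} and \eqref{conj} they satisfy
\begin{equation}\label{def1}
J=e^\Psi\Big(1+\gamma p(r)\,\cI\big(\theta e^{-\gamma\Psi}\big)\Big)^{1/\gamma},\qquad \sigma=\frac{w_\xi}{\kappa J}-p(r)J^{-\gamma},
\end{equation}
together with $\kappa rw_t=\theta\sigma_\xi$ and $\Psi=\cI(\theta\sigma)$. We recast these last two equations as a fixed point problem which makes sense for complex $\lambda$.

Let $\cW$ be the space of complex functions on $\Omega$ which vanish on the lateral sides, are continuous in time with values in $L^2$, and have finite norm
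\[
|w|_{\cW}^2=\sup_t\int r|w|^2\,d\xi+\iint_\Omega|w_\xi|^2 .
\]
Take $(w,\Psi)\in\cW\times C(\Omega;\mathbb C)$ in the ball $|w|_\cW+\sup|\Psi|\le\sqrt\eps$. Define $J$ and $\sigma$ by \eqref{def1}, with principal branches, and put
\[
\tilde\sigma=\theta\Big(\frac\sigma\kappa-\int_0^\xi\Big(\frac1\kappa\Big)_{\!\xi}\,\sigma\Big),\qquad\text{so that}\qquad \tilde\sigma_\xi=\frac\theta\kappa\,\sigma_\xi .
\]
Let $w^\sharp\in\cW$ be the variational solution of the linear problem
\[
rw^\sharp_t-w^\sharp_{\xi\xi}=\partial_\xi(\tilde\sigma-w_\xi),\qquad w^\sharp(0)=w_0 .
\]
It exists and is unique by Lions' theorem, after straightening the trapezoid $\Omega$, because $r$ is positive and in $H^1$. The energy identity gives a bound which does not involve $\min r$:
\begin{equation}\label{lin}
|w^\sharp|_\cW^2\le2\int rw_0^2+2\|\tilde\sigma-w_\xi\|_{L^2(\Omega)}^2 .
\end{equation}
Finally set
\[
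\Psi^\sharp(t,\xi)=\frac1\ell\int_0^\ell\bigg(\int_{\xi_-}^t(\theta\sigma)(t',y)\,dt'+\int_y^\xi\kappa r\,\big[w(t,\cdot)-w(\xi_-,\cdot)\big]\bigg)dy .
\]
If $\kappa rw_t=\theta\sigma_\xi$, then $\Psi^\sharp=\cI(\theta\sigma)$. To see this, integrate that equation over the rectangle with times between $\xi_-$ and $t$ and labels between $y$ and $\xi$, which lies in $\Omega$.

For real $\lambda$, the pair $(w^f,\Psi^f)\circ\Theta_\lambda$ is thus a fixed point of $(w,\Psi)\mapsto(w^\sharp,\Psi^\sharp)$. By Step 1 it has size $O(\eps)$, so it lies in the ball.

\smallskip
\textbf{Step 3.} \emph{Contraction.} On the ball, $J=1+O(\sqrt\eps)$, and $J$ is uniformly Lipschitz in $\Psi$ for the supremum norm. Also $\|p(r)\|_{L^2(\Omega)}\le C\eps$. By \eqref{flow}, $(1/\kappa)_\xi$ is $O(|\lambda|/\eps)$, and in $\Omega$ it is supported in $[-\eps,0]$. Hence $\sigma\mapsto\tilde\sigma-\sigma$ has norm at most $C|\lambda|$ in $L^2(\Omega)$. It follows that the map
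\[
(w,\Psi)\mapsto\tilde\sigma-w_\xi\in L^2(\Omega)
\]
is bounded by $C(|\lambda|+\sqrt\eps)\sqrt\eps$, with Lipschitz constant $C(|\lambda|+\sqrt\eps)$.

Next, $\Psi^\sharp$ is linear in $(\sigma,w)$. The duration and the total mass are both $O(\eps)$, so
\[
\sup|\Psi^\sharp|\le C\sqrt\eps\,\big(\|\sigma\|_{L^2(\Omega)}+|w|_\cW\big)\le C\eps .
\]
Combining this with \eqref{lin} and \eqref{small}, we find $\lambda_0>0$, independent of $\eps$, such that the map is a contraction of the ball for $|\lambda|\le\lambda_0$ and $\eps$ small.

The iterates are holomorphic in $\lambda$ and converge uniformly. So the fixed point $(w_\lambda,\Psi_\lambda)$ is holomorphic in $\lambda$, and $\Psi_\lambda$ and $J_\lambda-1$ are $O(\eps)$. By uniqueness it equals $(w^f,\Psi^f)\circ\Theta_\lambda$ for real $\lambda$.

\smallskip
\textbf{Step 4.} \emph{Gevrey bounds.} Let $f$ be any of the functions
\[
\Psi^f,\qquad \Psi^f(t,\xi_+),\qquad J^f-1,\qquad Y=\cP(J^f-1),\qquad W=\int_{-\xi_-}^0w^f(t,y)\,dy .
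\]
Then $f\circ\Theta_\lambda$ has a holomorphic extension to $|\lambda|<\lambda_0$, with values in $C(\Omega;\mathbb C)$ and of size $O(\eps)$. For $W$ the extension is $\int_{-\xi_-}^0\kappa w_\lambda$, which is bounded by $C\sqrt\eps\,|w_\lambda|_\cW$. Cauchy's estimates give $|Z^nf|\le C\eps\,n!\,\lambda_0^{-n}$, and therefore
\[
\|f\|_{[0,\eps]}+\|Zf\|_{[0,\eps]}\le C\eps .
\]
In particular the bound on $\Psi^f$ holds.

By \eqref{lag}, $w^f=Y_t$ and $\sigma^f=\partial_t\big[\Psi^f(t,\xi_+)\big]-W_t$. In terms of $Z$, these identities read
\[
w^f=\frac{ZY+g(\xi_-)(J^f-1)}{g(t)},\qquad
\sigma^f=\frac{Z\big[\Psi^f(t,\xi_+)\big]-ZW+g(\xi_-)w^f}{g(t)} .
\]
In $\cG_{[\eps/4,\eps]}$, the function $1/g(t)$ has norm $O(1/\eps)$ and $g(\xi_-)$ has norm $O(\eps)$. So $w^f$, and then $\sigma^f$, are bounded in that algebra. By Lemma \ref{alg}(i), so is $F^f=J^f(\sigma^f+p(r/J^f))$. \qed

\section{Further remarks and conclusion}

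We have shown that one outflow control drives every admissible state with $u_0(L)>0$ to the uniform flow in a bounded time, and that \eqref{threshold} decides whether the minimal time is the transport time. We end with the limits of the argument.

\begin{itemize}
\item {\bf The size of the control.} Our trajectories pass close to the vacuum, even when the initial state is close to the target. We do not estimate the cost of the control. In particular, our theorems concern the nonlinear system and do not by themselves give null controllability of the linear Dirichlet--Dirichlet system of \cite{BCDK}.

\item {\bf Above the threshold.} When $p(Q_0)L>\nu V_0$, we know that $L/V_0<T_*<+\infty$, but we do not know the value of $T_*$. By Proposition \ref{rigid}, the difference $T_*-L/V_0$ is the time needed to prepare the gas that lies ahead of the uniform flow.

\item {\bf Other constitutive laws.} The constant viscosity is used in \eqref{pot} and in the transmission of stress through the rarefied gas. The proof does not cover viscosities which vanish with the density.
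\end{itemize}

\appendix
\section{Proof of the well-posedness result}\label{app}

We prove Proposition \ref{wp}.

\smallskip
\textbf{Part 1.} \emph{Uniqueness.} Let $(\varrho,v)=(\rho-\tilde\rho,u-\tilde u)$ be the difference of two strong solutions with the same data. Then $v$ vanishes at both ends, $\varrho$ vanishes wherever gas enters, and
\begin{align*}
\varrho_t+(u\varrho)_x&=-(\tilde\rho v)_x,\\
\rho\dot v-v_{xx}&=-\varrho(\tilde u_t+\tilde u\tilde u_x)-\rho v\tilde u_x-\big(p(\rho)-p(\tilde\rho)\big)_x .
\end{align*}
Test these equations with $\varrho$ and $v$. The boundary terms have the favourable sign, and $\|v\|_\infty\le C\|v_x\|_2$. We obtain
\[
\frac d{dt}\int(\varrho^2+\rho v^2)+\|v_x\|_2^2\le C\big(1+\|u_x\|_\infty+\|\tilde u_x\|_\infty+\|\tilde u_t\|_2^2\big)\int(\varrho^2+\rho v^2).
\]
The factor in parentheses is integrable in time, so Gronwall's lemma applies.

\smallskip
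\textbf{Part 2.} \emph{Local existence.} We use the usual iteration; in the piston case the interval is first rescaled to a fixed one. Given a velocity $\hat u$ in the strong class with the prescribed initial and boundary values, solve the continuity equation along characteristics. Gas enters only at $x=0$, with unit speed, and $\rho_0(0)=1$. So $\rho$ is positive and belongs to $C_tH^1$. Since $\rho_x(t,0)=-\hat u_x(t,0)$,
\begin{equation}\label{rhox}
\frac d{dt}\|\rho_x\|_2^2\le3\|\hat u_x\|_\infty\|\rho_x\|_2^2+2\|\rho\|_\infty\|\hat u_{xx}\|_2\|\rho_x\|_2+\hat u_x(t,0)^2 .
\end{equation}
Then solve $\rho u_t-u_{xx}=-\rho\hat u\hat u_x-p(\rho)_x$ with the prescribed data. The right-hand side is bounded in $L^\infty_tL^2$. For a short time, the map $\hat u\mapsto u$ therefore preserves a ball of the strong class. The estimates of Part 1 make it a contraction in $L^\infty_tL^2\cap L^2_tH^1$. The time of existence depends only on $q$, on $\min\rho_0$, and on the $H^1$ norm of the initial state.

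\smallskip
\textbf{Part 3.} \emph{The stress inequality.} For $t\le\tau_0$ we have $\rho\le R$ by Lemma \ref{apriori}. Let $c\in\{0,1\}$ be the speed of the right end $x_1(t)=\ell+ct$. We use
\[
\dot\sigma=\partial_x\dot u-u_x^2+\gamma pu_x,\qquad \dot u=\sigma_x/\rho,
\]
and the boundary values $\dot u=u_x$ at $x=0$ and $\dot u=q'+(q-c)u_x$ at $x=x_1$. After a standard regularization, they give
\begin{align*}
\frac12\frac d{dt}\|\sigma\|_2^2+\int\frac{\sigma_x^2}\rho
={}&\int\Big(\frac12u_x\sigma^2-u_x^2\sigma+\gamma pu_x\sigma\Big)+\Big(\frac12\sigma^2-\sigma u_x\Big)\Big|_{x=0}\\
&+\Big(q'\sigma+(q-c)\big(\sigma u_x-\tfrac12\sigma^2\big)\Big)\Big|_{x=x_1}.
\end{align*}
Since $u_x=\sigma+p$ and $p\le p(R)$, the right-hand side is at most $C(1+\|\sigma\|_\infty^2+\|\sigma\|_2^4)$. The inequality $\|\sigma\|_\infty^2\le C\|\sigma\|_2^2+2\|\sigma\|_2\|\sigma_x\|_2$ now yields \eqref{stress}.

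\smallskip
\textbf{Part 4.} \emph{Continuation.} Test the momentum equation with $u$ minus the affine function having the same boundary values. This bounds $\sup_t\int\rho u^2+\iint u_x^2$, hence $\int\|\sigma\|_2^2\,dt$, on any interval of existence contained in $[0,\tau_0]$. By \eqref{stress} and Gronwall's lemma, $\sigma$ is bounded in $L^\infty_tL^2\cap L^2_tH^1$.

Thus $u$ is bounded in $L^\infty_tH^1$, and $u_x$ is bounded in $L^2_tL^\infty$. The latter gives a positive lower bound for $\rho$. Finally, \eqref{rhox} with $\hat u=u$ and $u_{xx}=\sigma_x+p'(\rho)\rho_x$ bounds $\rho$ in $L^\infty_tH^1$. By Part 2, the solution extends up to $\tau_0$. \qed

\end{document}
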